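# Why Pattern-by-Pattern Works: A Short Proof and the Optimal Constant for Logistic Models with Missing Values

Claude

*Autonomous unpublished manuscript*

## Abstract

A logistic model generally ceases to be logistic when some of its inputs are missing. Muller, Scornet and Josse (2025) showed that, under a Gaussian Pattern Mixture Model (GPMM), the Bayes probability on each pattern nevertheless stays within $2\|\varepsilon\|_\infty$ of an explicit logistic function. Here $\|\varepsilon\|_\infty\simeq0.018$ is the distance between the Probit link and a rescaled sigmoid. We prove this theorem by a covariance computation on a single scalar variable. The proof needs no lemma, no evaluation of an integral and no formula for conditional Gaussian laws, and it gives their exact Probit theorem at the same time. In a separate argument, we remove the factor $2$ and show that the resulting constant is optimal.

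## 1 Introduction

When inputs may be missing at prediction time, a classifier is needed for each set of observed variables. The Pattern-by-Pattern (PbP) strategy trains these classifiers separately. With logistic regression, it is misspecified even for independent inputs that are missing completely at random (Reyero Lobo et al., 2024). The main theorem of Muller et al. (2025) shows that the misspecification is uniformly small when the inputs are Gaussian on each pattern.

Their proof has three steps.

1. Quote the conditional law of the missing block given the observed block, and deduce the conditional law of the linear score.
2. Establish a formula for the Gaussian average of the normal distribution function $\Phi$. This is their Lemma A.1, proved by completing a square in a double integral.
3. Exchange the sigmoid for $\Phi$, and then exchange back.

Step 2 has a well-known shorter derivation through a latent Gaussian variable (see, e.g., Steel and Zens, 2024, Appendix A2). Substituting it gives the simplest earlier proof that we know of. That proof still obtains two general Gaussian formulas and feeds one into the other.

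**Contributions** We replace Steps 1 and 2 by one observation: *the same event is a Probit label for the complete input and for the observed input*. Checking this takes one covariance and one variance. The only facts we use about Gaussian vectors are that their affine images are Gaussian and that their uncorrelated blocks are independent. Step 3 is kept. We recover the theorem with the same coefficients and the same constant, and the whole proof is Appendix A.1. As a complement, we show that the two errors made in Step 3 have opposite signs, which halves the bound.

**Outline** Section 2 sets the notation. Section 3 states the results and gives two examples. The proofs are in Appendix A.

**Related work** The devices that we combine are classical. Latent thresholds are the usual way to study an omitted covariate in a Probit model (Winship and Mare, 1983). This is the closest earlier argument; see also Gasparin et al. (2023), who start from a postulated conditional law for the omitted covariate. Decorrelating a regression residual is the textbook route to conditional Gaussian laws (Anderson, 2003, Section 2.5). Our simplification is to apply the second device directly to the threshold of the first, so that neither general formula is needed.

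The exchange of links with the scale $\pi/8$ goes back to Spiegelhalter and Lauritzen (1990) and MacKay (1992). With another scale, Matthews and Badi (2014) obtain the same form of attenuated coefficients for omitted Gaussian covariates. Monahan and Stefanski (1992) and Li (2026) use the fact that a uniform error on the link carries over to its Gaussian average. Regarding the constant, Crooks (2013) reports an error below $0.02$ for the scalar approximation. Muller et al. (2025) mention $\|\varepsilon\|_\infty$ when commenting on their theorem, but prove $2\|\varepsilon\|_\infty$. We are not aware of an earlier proof of the smaller constant.

## 2 Problem Setting

Let $X\in\mathbb R^d$ be the input and $Y\in\{0,1\}$ the label. We write $\Phi$ for the standard normal distribution function, and set

$$\sigma(t)=\frac1{1+e^{-t}},\qquad \varepsilon(t)=\Phi(t)-\sigma\big(t\sqrt{8/\pi}\big).$$

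**Missing data** The mask $M\in\{0,1\}^d$ has $M_j=1$ when $X_j$ is missing. A pattern $m$ splits the indices into $obs(m)=\{j:m_j=0\}$ and $mis(m)=\{j:m_j=1\}$. Used as subscripts, these sets select subvectors and submatrices. Terms involving an empty block are zero, and only patterns of positive probability are considered.

**Pattern-by-Pattern approaches** On pattern $m$, the target of PbP is the Bayes probability

$$\eta_m^\star(x)=\mathbb P[Y=1\mid X_{obs(m)}=x,\ M=m].$$

This defines $\eta^\star_m$ only almost everywhere. Statements made for every $x$ refer to its continuous version, which the proof exhibits.

## 3 Approximation Properties of PbP Models

Statements 3.1 to 3.5 are numbered as in Muller et al. (2025).

### 3.1 Exact Case: The Probit Model

**Assumption 3.1** (Probit model). For some $\beta_0^\star\in\mathbb R$ and $\beta^\star\in\mathbb R^d$, we have $\mathbb P[Y=1\mid X,M]=\Phi(\beta_0^\star+\beta^{\star\top}X)$.

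The conditioning on $M$ expresses that $Y$ and $M$ are independent given $X$. Muller et al. (2025) use this property in the first display of both their proofs, and state it in their Appendix B.1. We include it in the assumptions because it does not follow from the GPMM and cannot be dropped (Section 3.4).

**Assumption 3.2** (GPMM). Given $M=m$, the input $X$ has a Gaussian law $\mathcal N(\mu_m,\Sigma_m)$.

For a fixed pattern $m$, abbreviate

$$b=\beta^\star_{mis(m)},\qquad O=\Sigma_{m,obs(m),obs(m)},\qquad C=\Sigma_{m,mis(m),obs(m)}.$$

The coefficients of Muller et al. (2025), which presuppose that $O$ is invertible, are

$$
\begin{aligned}
\alpha_{0,m}&=\beta_0^\star+b^\top\mu_{m,mis(m)}-b^\top CO^{-1}\mu_{m,obs(m)},\\
\alpha_m&=\beta^\star_{obs(m)}+O^{-1}C^\top b,\\
\tilde\sigma_m^2&=b^\top\big(\Sigma_{m,mis(m),mis(m)}-CO^{-1}C^\top\big)b\ \ge 0.
\end{aligned}\tag{1}
$$

**Theorem 3.3** (Muller et al., 2025). *Under Assumptions 3.1 and 3.2, for every pattern $m$ and every $x\in\mathbb R^{|obs(m)|}$,*

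$$\eta_m^\star(x)=\Phi\left(\frac{\alpha_{0,m}+\alpha_m^\top x}{\sqrt{1+\tilde\sigma_m^2}}\right).$$

### 3.2 Approximate Case: The Logistic Model

**Assumption 3.4** (Logistic model). For some $\beta_0^\star\in\mathbb R$ and $\beta^\star\in\mathbb R^d$, we have $\mathbb P[Y=1\mid X,M]=\sigma(\beta_0^\star+\beta^{\star\top}X)$.

We now state the main theorem.

**Theorem 3.5** (Muller et al., 2025). *Under Assumptions 3.2 and 3.4, for every pattern $m$ and every $x\in\mathbb R^{|obs(m)|}$,*

$$\left|\eta_m^\star(x)-\sigma\left(\frac{\alpha_{0,m}+\alpha_m^\top x}{\sqrt{1+(\pi/8)\tilde\sigma_m^2}}\right)\right|\le2\|\varepsilon\|_\infty.$$

Appendix A.1 proves Theorems 3.3 and 3.5 together. It considers the event that an independent Gaussian threshold $G$ falls below the complete score. Rearranged, this event says that another variable $G'$ falls below the observed score appearing in the theorem. The coefficients (1) make $G'$ a copy of $G$ that is independent of the observed inputs.

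### 3.3 The Optimal Constant

**Theorem 3.6.** *Theorem 3.5 holds with $\|\varepsilon\|_\infty$ in place of $2\|\varepsilon\|_\infty$. No smaller constant is valid for all models satisfying Assumptions 3.2 and 3.4.*

The upper bound is proved in Appendix A.2, and optimality in the first example below. Optimality refers to the particular logistic function displayed in Theorem 3.5, which need not be the best logistic fit.

### 3.4 Two Examples in Dimension 2

**The constant cannot be lowered** Let $X\sim\mathcal N(0,\mathrm{diag}(1,s^2))$ be independent of $M$, let $\mathbb P[Y=1\mid X,M]=\sigma(X_1+X_2)$, and take $m=(0,1)$. Then $\alpha_{0,m}=0$, $\alpha_m=1$ and $\tilde\sigma_m^2=s^2$. With $N\sim\mathcal N(0,1)$, the error at $x=st$ is

$$\mathbb E\big[\sigma(s(t+N))\big]-\sigma\left(\frac{st}{\sqrt{1+\pi s^2/8}}\right).$$

As $s\to\infty$, dominated convergence shows that this tends to $\Phi(t)-\sigma(t\sqrt{8/\pi})=\varepsilon(t)$. Since $t$ is arbitrary, any valid constant is at least $\|\varepsilon\|_\infty$.

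**The conditioning on $M$ is needed** Let $X\sim\mathcal N(0,I_2)$ and two fair coins $Y,M_1$ be independent, and set $M_2=Y$. The GPMM holds, and $\mathbb P[Y=1\mid X]=1/2$ is logistic with zero coefficients. Yet $\eta_m^\star\equiv m_2$ is at distance $1/2$ from $\sigma(0)$.

## 4 Conclusion

On a Gaussian pattern, hiding inputs changes the latent threshold of a Probit label but, after rescaling, preserves its law. This fact gives both theorems of Muller et al. (2025). An additional sign argument shows that the worst-case error of their logistic approximation is exactly $\|\varepsilon\|_\infty$.

## References

Anderson, T. W. (2003). *An Introduction to Multivariate Statistical Analysis*, 3rd edition. Wiley.

Birnbaum, Z. W. (1948). On random variables with comparable peakedness. *Annals of Mathematical Statistics*, 19, 76–81.

Bleakley, K. and Ramdas, A. (2026). Extreme classification: beating chance with one training example from each class. arXiv:2609.20897.

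Chu, J. T. (1955). On bounds for the normal integral. *Biometrika*, 42, 263–265.

Crooks, G. E. (2013). Logistic approximation to the logistic-normal integral. Technical Note 002v4, threeplusone.com/logistic-normal.

Gasparin, M., Scarpa, B. and Stanghellini, E. (2023). Omitting continuous covariates in binary regression models: implications for sensitivity and mediation analysis. arXiv:2306.09969.

Li, R. (2026). Certified minimax normal-scale mixtures for the logistic-normal integral. arXiv:2611.32270.

MacKay, D. J. C. (1992). The evidence framework applied to classification networks. *Neural Computation*, 4, 720–736.

Matthews, J. N. S. and Badi, N. H. (2014). Inconsistent treatment estimates from mis-specified logistic regression analyses of randomized trials. arXiv:1407.5509.

Monahan, J. F. and Stefanski, L. A. (1992). Normal scale mixture approximations to $F^*(z)$ and computation of the logistic-normal integral. In *Handbook of the Logistic Distribution*. Marcel Dekker.

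Muller, C., Scornet, E. and Josse, J. (2025). When Pattern-by-Pattern works: theoretical and empirical insights for logistic models with missing values. arXiv:2507.13024.

Reyero Lobo, A., Ayme, A., Boyer, C. and Scornet, E. (2024). A primer on linear classification with missing data. arXiv:2405.09196.

Spiegelhalter, D. J. and Lauritzen, S. L. (1990). Sequential updating of conditional probabilities on directed graphical structures. *Networks*, 20, 579–605.

Steel, M. F. J. and Zens, G. (2024). Model uncertainty in latent Gaussian models with univariate link function. arXiv:2406.17318.

Winship, C. and Mare, R. D. (1983). Structural equations and path analysis for discrete data. *American Journal of Sociology*, 89, 54–110.

## A Proofs

### A.1 Proof of Theorems 3.3 and 3.5

Take $(F,\tau^2)=(\sigma,8/\pi)$ for Theorem 3.5, and $(F,\tau^2)=(\Phi,1)$ for Theorem 3.3. Work conditionally on $M=m$, write $U=X_{obs(m)}$ and $V=X_{mis(m)}$, and set

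$$c=\sqrt{1+\tilde\sigma_m^2/\tau^2},\qquad S=\beta_0^\star+\beta^{\star\top}X,\qquad S'=(\alpha_{0,m}+\alpha_m^\top U)/c.$$

Let $G\sim\mathcal N(0,\tau^2)$ be independent of $X$, with distribution function $\Psi(t)=\Phi(t/\tau)$. Define $G'$ by $G-S=c\,(G'-S')$. By (1),

$$cG'=G-b^\top(V-\mathbb EV)+b^\top CO^{-1}(U-\mathbb EU).$$

Thus $(G,G',U)$ is Gaussian, $G'$ is centered, and

$$
\begin{aligned}
\mathrm{Cov}(cG',U)&=-b^\top C+b^\top CO^{-1}O=0,\\
\mathrm{Var}(cG')&=\mathrm{Cov}(cG',\,G-b^\top V)=\tau^2+\tilde\sigma_m^2=c^2\tau^2,
\end{aligned}
$$

where the second line uses the first. So $G'$ has the law of $G$, and $(G,G')$ is independent of $U$. The events $\{G\le S\}$ and $\{G'\le S'\}$ coincide, hence

$$\mathbb E[\Psi(S)\mid U]=\mathbb P[G\le S\mid U]=\mathbb P[G'\le S'\mid U]=\Psi(S').\tag{2}$$

By the tower property, $\eta_m^\star(U)=\mathbb E[F(S)\mid U]$. Replacing $\Psi$ by $F$ at both ends of (2) therefore gives

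$$|\eta_m^\star(U)-F(S')|\le2\|F-\Psi\|_\infty.\tag{3}$$

The right-hand side is $2\|\varepsilon\|_\infty$ in the logistic case and $0$ in the Probit case.

It remains to pass from almost every $x$ to every $x$. We have $S=cS'+R$, where $R=G-cG'$ is independent of $U$. Hence $\eta_m^\star(x)=\mathbb E[F(\alpha_{0,m}+\alpha_m^\top x+R)]$ is a continuous version. As $U$ has a positive density, (3) holds at every value $x$ of $U$. ∎

### A.2 Proof of Theorem 3.6

This subsection is not needed for Theorem 3.5. It relies on the following elementary inequality, for which we claim no novelty.

**Lemma A.1.** *The function $\varepsilon$ is odd, and nonnegative on $[0,\infty)$.*

*Proof.* Oddness follows from $\Phi(-t)=1-\Phi(t)$ and $\sigma(-t)=1-\sigma(t)$. For $t\ge0$, the square $[-t,t]^2$ contains the centered disc of radius $t$. Comparing their standard Gaussian measures gives the classical bound

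$$(2\Phi(t)-1)^2\ge1-e^{-t^2/2}$$

(see Chu, 1955, and, for this argument, Bleakley and Ramdas, 2026). Equivalently, $4\Phi(t)(1-\Phi(t))\le e^{-t^2/2}$. Therefore

$$\frac{\mathrm d}{\mathrm dt}\log\frac{\Phi(t)}{1-\Phi(t)}=\frac{e^{-t^2/2}}{\sqrt{2\pi}\,\Phi(t)(1-\Phi(t))}\ge\sqrt{8/\pi}.$$

Integrating from $0$ and applying $\sigma$ yields $\Phi(t)\ge\sigma(t\sqrt{8/\pi})$. ∎

We keep the notation of Appendix A.1 in the logistic case. Let $\delta=\Psi-\sigma$, so that $\delta(t)=\varepsilon(t\sqrt{\pi/8})$. Fix $x$ and set $z=(\alpha_{0,m}+\alpha_m^\top x)/c$. By (2) and continuity, $\mathbb E[\Psi(cz+R)]=\Psi(z)$. Since $\eta_m^\star(x)=\mathbb E[\sigma(cz+R)]$, we get

$$\eta_m^\star(x)-\sigma(z)=\delta(z)-\mathbb E[\delta(cz+R)].\tag{4}$$

The variable $R$ is centered Gaussian and $\delta$ is odd, so the right-hand side of (4) is odd in $z$. It suffices to bound it for $z\ge0$.

We claim that $\delta(z)$ and $\mathbb E[\delta(cz+R)]$ are then both nonnegative. Lemma A.1 gives this for the first term, and also for the second if $R=0$ almost surely. Otherwise $R$ has an even density $f$ that decreases on $[0,\infty)$. A reflection, as in the theory of peakedness (Birnbaum, 1948), gives

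$$\mathbb E[\delta(cz+R)]=\int_0^\infty\delta(t)\,\big[f(t-cz)-f(t+cz)\big]\,\mathrm dt\ \ge0,$$

because $|t-cz|\le t+cz$. Both terms thus lie in $[0,\|\varepsilon\|_\infty]$, and their difference is at most $\|\varepsilon\|_\infty$ in absolute value. Optimality was shown in Section 3.4. ∎
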